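# On the price of maximum likelihood estimation for Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Poisson regression with the identity link and one covariate, maximum likelihood estimation (MLE) is never worse than least squares under the square loss. We determine how much of this survives in dimension $d\ge2$. If every response has mean at least $\gamma$, then the largest ratio of the two risks, over all sample sizes, fixed designs and parameters, has exact order $1+d/(\gamma+\gamma^3)$. Mean counts of order $d^{1/3}$ are therefore necessary and sufficient for the MLE to be competitive on every design. Above a constant multiple of this threshold the worst ratio is $1+\Theta(1/\gamma)$. Well above it, the MLE nearly attains the Cramér–Rao bound for all quadratic target metrics at once. The bounds contain no logarithms or condition numbers and do not depend on the sample size.

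## 1 Introduction

A regression model for counts can be trained on the metric by which it will be judged, or on a likelihood. Awasthi et al. (2021) call the first approach target metric optimization (TMO) and make a case for the second. Their main example is Poisson regression with the identity link under the square loss, where TMO is least squares. With one covariate they show that the MLE is never worse and can be far better. In higher dimensions they compare upper bounds for the two estimators, under conditions on the design.

We ask whether the one-dimensional guarantee extends: *when the Poisson likelihood is exactly right, how much can be lost by using it in place of least squares?* Asymptotic efficiency does not settle this, because it fixes the design before letting the counts grow. We want to know how large the counts must be for the MLE to be safe on every design.

Our main contributions are the following.

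**The worst-case price.** In Section 3 we determine the largest risk ratio up to absolute constants, for every dimension and every count level. The critical mean count is of order $d^{1/3}$.

**Efficiency on every design.** Above the threshold, we bound the mean squared error matrix of the MLE by $1+O(1/\gamma+d/\gamma^3)$ times the inverse Fisher information. We also bound how much of its asymptotic advantage over least squares the MLE can lose.

**Designs on which least squares wins.** In Section 4 we give explicit designs that attain the worst case. At constant count levels, the MLE can have excess risk of order $d^2/n$ while least squares has $d/n$.

## 2 Prior Work on Poisson MLE

The first-order bias of the MLE in generalized linear models was computed by Cordeiro and McCullagh (1991), and their formula vanishes for the identity link. Carroll et al. (1988) studied the second-order cost of estimating regression weights. Both are expansions for a fixed model. Bryan et al. (2024) study when imperfect weights improve on ordinary least squares.

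That many small biases can add up goes back to Neyman and Scott (1948). Related effects limit plug-in estimation in growing dimension (Portnoy, 1988; Lin et al., 2024). Our lower bound applies this idea to the second-order bias.

Finite-sample theories of the MLE (Spokoiny, 2012; Ostrovskii and Bach, 2021) work in a neighborhood where the likelihood is nearly quadratic. In our model, the usual Fisher ellipsoid of radius $\sqrt d$ keeps all fitted means close to the true ones, for every design, only when $\gamma\gtrsim d$. Lerasle and Roche (2026) treat Poisson regression with the exponential link and Gaussian covariates. For linear intensities, Moore and Davenport (2018) give error bounds that depend on the conditioning of the design and on bounds for the intensity.

The closest works are Awasthi et al. (2021, Section 4.1 and Appendix G) and Spitzer et al. (2026). The latter compare Poisson and Gaussian objectives in mean squared error for diagonal designs, and leave the non-diagonal case for future work. We compare the unregularized estimators on arbitrary designs, and we know of no earlier determination of their worst-case risk ratio.

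## 3 Competitiveness of MLE with Least Squares

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $\|\cdot\|$ for the Euclidean and operator norms. Products, quotients and powers of vectors are entrywise.

**Setting.** The design $X\in\mathbb R^{n\times d}$ has rank $d$. The responses $y_i\sim\mathrm{Poisson}(\mu_i)$ are independent, with $\mu=X\theta^*$ and $\mu_i\ge\gamma>0$ for all $i$. The excess square loss is $\mathcal E(\theta)=\|X(\theta-\theta^*)\|^2/n$. We compare ordinary least squares $\hat\theta_{\rm ls}$ with
$$\hat\theta_{\rm mle}\in\arg\max_{\theta:\,X\theta\ge0}\ \sum_i\big(y_i\log (X\theta)_i-(X\theta)_i\big).$$
Zero counts can cause ties, and our results hold for every fixed rule for breaking them. Let $\mathcal I=X^T\mathrm{diag}(\mu)^{-1}X$ be the Fisher information, and define
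$$R_{\rm mle}=n\,\mathbb E\,\mathcal E(\hat\theta_{\rm mle}),\qquad R_{\rm ls}=n\,\mathbb E\,\mathcal E(\hat\theta_{\rm ls}),\qquad R_{\rm cr}=\mathrm{tr}(X\mathcal I^{-1}X^T).$$
The last quantity is the Cramér–Rao bound, and $d\gamma\le R_{\rm cr}\le R_{\rm ls}$. The *price of MLE* is
$$\rho(d,\gamma)=\sup\ R_{\rm mle}/R_{\rm ls},$$
where the supremum is over all $n,X,\theta^*$ as above. For $d=1$ the MLE is unbiased and efficient, and $\rho(1,\gamma)=1$. Our main result covers all other dimensions.

**Theorem 1.** *For all $d\ge2$ and $\gamma>0$,*
$$\rho(d,\gamma)\asymp 1+\frac{d}{\gamma+\gamma^3}.$$
*Moreover, there is an absolute constant $C_0$ such that $\rho(d,\gamma)-1\asymp1/\gamma$ whenever $\gamma\ge C_0d^{1/3}$.*

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

**Efficiency above the threshold.** When the counts are large enough, we can compare the MLE with the Cramér–Rao bound, and hence with every unbiased estimator.

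**Theorem 2.** *If $\gamma\ge d^{1/3}$, then on every design*
$$\text{(a)}\quad \mathbb E(\hat\theta_{\rm mle}-\theta^*)(\hat\theta_{\rm mle}-\theta^*)^T\preceq\Big(1+\frac C\gamma+\frac{Cd}{\gamma^3}\Big)\mathcal I^{-1},$$
$$\text{(b)}\quad R_{\rm mle}\le\Big(1+\frac C\gamma\Big)R_{\rm cr}+\frac{Cd}{\gamma^3}\,(R_{\rm ls}-R_{\rm cr}).$$

The proof is in Appendix D. Part (a) covers every quadratic target metric, including prediction at covariates outside the design. Part (b) says that, apart from a factor $1+C/\gamma$, the MLE loses at most a fraction $Cd/\gamma^3$ of its asymptotic advantage over least squares. This is why the price is already $1+O(1/\gamma)$ at a constant multiple of the threshold.

To understand the exponent, note that each direction in the model has variance at least $\gamma$. Since the first-order bias vanishes, one expects each of the $d$ degrees of freedom to contribute a bias of order $1/\gamma$. A design can align these contributions into a squared bias of order $d/\gamma^2$, which overtakes the variance when $d\asymp\gamma^3$.

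The proof cannot expand around $\mu$, since some fitted means may be far from the true ones. Instead we first bound the fluctuations of a slightly modified MLE relative to its own mean. We then show that this mean is itself an exact MLE, for data within distance $O(\sqrt d/\gamma)$ of $\mu$.

## 4 Designs on Which Least Squares Wins

**Theorem 3.** *Let $d\ge2$. There are designs and parameters with $\min_i\mu_i\ge\gamma$ and the following properties.*

*(a) For $\gamma\ge C$: all $\mu_i$ equal $\gamma$, and $R_{\rm mle}\ge(1+c/\gamma)R_{\rm ls}$.*

*(b) For $\gamma\ge C$: $n\le2d$, $R_{\rm ls}\le2d\gamma$, and $n\,\mathcal E(\hat\theta_{\rm mle})\ge cd^2/\gamma^2$ with probability at least $1-C\gamma^3/d$.*

*(c) For $\gamma\le c$: all $\mu_i$ lie in $[\gamma,2\gamma]$, $R_{\rm ls}\le2d\gamma$, and $R_{\rm mle}\ge cd^2$.*

The proof is in Appendix E. The design in (b) consists of $\lfloor d/2\rfloor$ separate straight-line regressions at the covariate values $5,-4,-1$. One further count measures the sum of their means at the value $5$. The failure is not caused by zero counts or rare events. For $\gamma=d^{1/4}$, with probability tending to one, every count is within a factor $1+o(1)$ of its mean, yet the loss of the MLE is at least $cd^{1/4}$ times the risk of least squares.

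Part (c) reverses the ordering suggested by the low-count upper bounds of Awasthi et al. (2021). It does not contradict those bounds, which constrain the parameter and assume more about the design.

**Discussion.** A correct likelihood does not by itself make MLE competitive with TMO, even for a concave likelihood and the square loss. In Poisson regression the additional requirement is a mean count of order $d^{1/3}$. Appendix F describes the limits of this conclusion.

## A General Results for the MLE

Let $V$ be the column space of $X$. A *fit* of $z\in\mathbb R_+^n$ is a maximizer of $L_z(\nu)=\sum_i(z_i\log\nu_i-\nu_i)$ over $V\cap\mathbb R^n_+$, with $0\log0=0$. Thus $\hat\mu=X\hat\theta_{\rm mle}$ is a fit of $y$, and $\mu$ is its own fit. By the KKT conditions, $\nu\in V\cap\mathbb R_+^n$ is a fit if and only if some $r\in\mathbb R^n_+$ satisfies
$$\nu r=z,\qquad r-\mathbf 1\perp V. \tag{1}$$
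These are the weighted center equations of linear programming (Jansen et al., 1996). They imply $\sum\nu_i=\sum z_i$ and $\sum\mu_ir_i=\sum\mu_i$, so the random pairs $(\nu,r)$ below have all moments. For $z>0$ the pair is unique and smooth in $z$.

Let $\Pi(z)$ be the orthogonal projection onto $\{\sqrt z\,v/\nu:v\in V\}$, where entries with $z_i=0$ are set to zero. Its trace is at most $d$. Define
$$\tau(t)=\frac t{2+t}\quad(t\ge-1),\qquad \phi(t)=\frac{t^2}{2+|t|},\qquad \Phi(u)=\sum_i\mu_i\phi(u_i).$$
The function $\phi$ is even and convex, with $\phi(s+t)\le2\phi(s)+2\phi(t)$ and $\phi(t)\le\min(t^2,|t|)\le3\phi(t)$. For $t\ge-1$ we have $t-2\tau(t)\ge\phi(t)$ and $|\tau(t)|\le\min(|t|,1)$.

**Lemma 1.** *Let $\nu,\nu'$ be fits of $z,z'$, where $z_i'=0$ whenever $z_i=0$. Put $\delta_i=\nu'_i/\nu_i-1$ if $z_i>0$, and $\delta_i=0$ otherwise. Then*
$$\sum z_i\delta_i\le\sum(\nu_i'-\nu_i)\le2\sum z_i'\tau(\delta_i), \tag{2}$$
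$$\sum z_i\phi(\delta_i)\le2\sum(z_i'-z_i)\tau(\delta_i). \tag{3}$$

*Proof.* Along the segment from $\nu$ to $\nu'$, the derivative of $L_z$ at the start is nonpositive. By concavity, the derivative of $L_{z'}$ at the midpoint is nonnegative. These two facts are (2). Subtracting $2\sum z_i\tau(\delta_i)$ gives (3). ∎

The next proof is a self-concordance argument in the style of Nesterov and Nemirovskii (1994).

**Lemma 2.** *Suppose $z$ has integer entries and $z'$ is obtained by lowering $z_i$. Then any fits $\nu,\nu'$ satisfy $(1-16z_i\Pi_{ii}(z))\,\nu_i\le\nu_i'\le\nu_i$.*

*Proof.* Inequality (3) forces $\delta_i\le0$. Let $N^2=\sum_jz_j\delta_j^2$. Then $|\delta_j|\le N$ for all $j$. Also $\sqrt{z_i}|\delta_i|\le N\sqrt{\Pi_{ii}}$, since $\sqrt z\,\delta$ lies in the range of $\Pi$. So (3) gives
$$\frac{N^2}{2+N}\le2z_i|\delta_i|\le2N\sqrt{z_i\Pi_{ii}}.$$
If $z_i\Pi_{ii}\le1/16$, then $N\le8\sqrt{z_i\Pi_{ii}}$ and $|\delta_i|\le8\Pi_{ii}$. Otherwise the claimed lower bound is negative. ∎

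**Lemma 3.** *Let $z_{\min}=\min_iz_i>12$ and $h\in[0,3]^n$. Let $(\nu,r)$ and $(\nu^j,r^j)$ solve (1) for $z$ and for $z+h_je_j$, respectively. Define*
$$F_{ij}=\sqrt{z_iz_j}\,(\nu^j_i/\nu_i-1),\qquad G_{ij}=\sqrt{z_iz_j}\,(r^j_i/r_i-1).$$
*Then $\|F\|,\|G\|\le6$. With $\Pi=\Pi(z)$, both $\|F-\Pi\,\mathrm{diag}(h)\|$ and $\|G-(I-\Pi)\mathrm{diag}(h)\|$ are at most $36/z_{\min}$.*

*Proof.* Since $\nu^j-\nu\in V$ and $r^j-r\perp V$, we have $F=\Pi(F+G)$ and $G=(I-\Pi)(F+G)$. The equations $\nu^jr^j=z+h_je_j$ read
$$F+G=\mathrm{diag}(h)-\mathrm{diag}(z)^{-1/2}(F\circ G)\,\mathrm{diag}(z)^{-1/2},$$
where $\circ$ is the entrywise product. By Schur's inequality $\|F\circ G\|\le\|F\|\|G\|$, the norm $N=\|F+G\|$ satisfies $N\le3+N^2/z_{\min}$. This excludes $N=6$. Replacing $h$ by $th$ and moving $t$ continuously from $0$ to $1$ shows that $N<6$. Multiplying the display by $\Pi$ and by $I-\Pi$ gives the remaining claims. ∎

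We also need a crude bound that holds at all count levels. Its proof uses PAC-Bayesian smoothing, as in Audibert and Catoni (2011).

**Lemma 4.** *Let $z\ge0$ have independent entries with $\mathbb Ee^{t(z_i-\mu_i)}\le e^{4\mu_it^2}$ for $|t|\le1/2$. If $\nu$ is a fit of $z$ and $u=\nu/\mu-\mathbf 1$, then $\mathbb E\,\Phi(u)^4\le Cd^4$.*

*Proof.* Put $\zeta=z-\mu$. By (3), $\Phi(u)\le2\sum\zeta_i\tau(u_i)$. Extend $\tau$ to a bounded function on $\mathbb R$ with two bounded derivatives. Then $\tau^2\le C\phi$.

The vector $u$ lies in the $d$-dimensional space $U=\{v/\mu:v\in V\}$. For $0<a\le1$ let $N_a=\int_Ue^{-a\Phi}$. Convexity gives $\Phi(av)\le a\Phi(v)$, so $N_a\le a^{-d}N_1$. Let $\omega$ have density $e^{-\Phi}/N_1$ on $U$. It is symmetric, and $\mathbb E_\omega\Phi(\omega)\le2\log(N_{1/2}/N_1)\le2d$ by Jensen's inequality.

For a suitable constant $C_1$ and all small $\lambda>0$, the variable
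$$\Xi=\frac1{N_{\lambda^2}}\int_U\exp\Big(\lambda\sum\zeta_i\tau(v_i)-C_1\lambda^2\Phi(v)\Big)dv$$
has mean at most one. Substituting $v=u+\omega$ and applying Jensen's inequality gives
$$\lambda\sum\zeta_i\,\mathbb E_\omega\tau(u_i+\omega_i)\le C_1\lambda^2(2\Phi(u)+4d)+2d\log(1/\lambda)+\log\Xi.$$
By symmetry, $|\tau(u_i)-\mathbb E_\omega\tau(u_i+\omega_i)|\le Cb_i$, where $b_i=\mathbb E_\omega\min(\omega_i^2,1)$. These numbers are deterministic, lie in $[0,1]$, and satisfy $\sum\mu_ib_i\le6d$. Since $|\zeta_i|\le\zeta_i+2\mu_i$, we have $\sum|\zeta_i|b_i\le12d+B$, where $B=\sum\zeta_ib_i$ satisfies $\mathbb Ee^{B/2}\le e^{6d}$.

Fixing a small $\lambda\le1/(8C_1)$ now gives $\Phi(u)\le C(d+(\log\Xi)_++B_+)$. Hence $\Pr(\Phi(u)>C(d+t))\le2e^{-t}$ for $t\ge0$, and the claim follows. ∎

Finally, for a matrix $A$ with columns $A_1,\dots,A_n$, put $R(A)=\sum\mu_i\|A_i\|^2$. Then $\|A\|^2\le R(A)/\gamma$. For every $\Delta\in\mathbb R^n$ and every index set $J$, Cauchy–Schwarz gives
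$$\|A\Delta\|^2\le2R(A)\sum_{i\in J}\frac{\Delta_i^2}{\mu_i}+2\|A\|^2\Big(\sum_{i\notin J}|\Delta_i|\Big)^2. \tag{4}$$
Taking $\Delta=\mu u$ and $J=\{i:|u_i|\le1\}$ yields
$$\|A(\mu u)\|^2\le6R(A)\Phi(u)+18\|A\|^2\Phi(u)^2. \tag{5}$$

## B Bias and Variance of a Modified MLE

In Appendices B and C we assume $\gamma\ge\gamma_0$, a large absolute constant. Put $\epsilon=\gamma^{-12}$. Let $\eta=\epsilon$ if $d\le\gamma^3$, and $\eta=\gamma^{-3}$ otherwise.

For the analysis only, we remove unusually small counts and inflate the noise slightly:
$$y_i^\circ=\begin{cases}y_i,&y_i>\mu_i/2,\\ \mathbb E[y_i\mid y_i\le\mu_i/2],&y_i\le\mu_i/2,\end{cases}\qquad m=\mu+\frac{y^\circ-\mu}{1-\epsilon}.$$
Then $\mathbb Em=\mu$. The vector $y$ satisfies the hypothesis of Lemma 4, and by conditional Jensen so does $m$.

For $1\le l\le\mu_i/2$ we have $\Pr(y_i=l-1)\le\Pr(y_i=l)/2$. Comparison with a geometric law shows that the conditional mean above is at least $\lfloor\mu_i/2\rfloor-1$. Hence $y^\circ_i,m_i\ge\mu_i/3$.

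Write $D_jf(y)=f(y+e_j)-f(y)$. The increments $h_j=D_jm_j$ lie in $[0,3]$. They equal $1/(1-\epsilon)$ outside the event $y_j\le\mu_j/2$, which has probability at most $e^{-\mu_j/8}$. From now on $F,G,\Pi$ refer to Lemma 3 with $z=m$ and this $h$, unless another argument is shown.

Let $(\tilde\mu,\tilde r)$ solve (1) for $m$, and let $(\bar\mu,\bar r)$ be its mean. Write $\hat u,\tilde u,\bar u$ for $\hat\mu/\mu-\mathbf 1$, $\tilde\mu/\mu-\mathbf 1$, $\bar\mu/\mu-\mathbf 1$. We measure fluctuations relative to $\bar\mu$ by setting
$$p=\tilde\mu/\bar\mu,\qquad q=\tilde r\bar\mu/\mu,\qquad s=\sqrt{p/q}.$$
Then $\mathbb Ep=\mathbf 1$ and $pq=m/\mu$.

Define $\nabla f=(\sqrt{\mu_j}D_jf)_j$. We use the Poisson variance inequalities (Last and Penrose, 2011), which state that for square integrable $f(y)$,
$$\|\mathbb E\nabla f\|^2\le\mathrm{Var}f\le\mathbb E\|\nabla f\|^2. \tag{6}$$

**Lemma 5.** *For every $i$ and $|a|,|b|\le2$, we have $\mathbb E\,p_i^aq_i^b=1+O(1/\gamma)$. Also $\Pr(p_i>4/3)\le Ce^{-c\sqrt\gamma}$.*

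*Proof.* We first apply the iteration of Aida and Stroock (1994). Suppose $\|\nabla f\|\le1$ everywhere, so that $|D_jf|\le1$, and let $\psi(\lambda)=\mathbb Ee^{\lambda(f-\mathbb Ef)}$. Applying (6) to $e^{\lambda f/2}$ gives $\psi(\lambda)\le\psi(\lambda/2)^2/(1-\lambda^2)$ for $|\lambda|<1$. Therefore
$$\psi(\pm1/2)\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le2.$$

By Lemma 3, $D_jp_i/p_i=F_{ij}/\sqrt{m_im_j}$ has absolute value at most $1/2$. Thus
$$\|\nabla\log p_i\|^2\le C\sum_jF_{ij}^2/m_i\le C/\gamma.$$
The same bound holds for $\log(p_iq_i)=\log(m_i/\mu_i)$. Hence $f=\log(p_i^aq_i^b)$ satisfies $\mathbb Ee^{c\sqrt\gamma|f-\mathbb Ef|}\le4$, and so $\mathbb Ee^f=e^{\mathbb Ef}(1+O(1/\gamma))$.

Since $\mathbb Ep_i=\mathbb Ep_iq_i=1$, it follows that $\mathbb E\log p_i$ and $\mathbb E\log q_i$ are $O(1/\gamma)$. Both claims follow. ∎

Let $P$ be the orthogonal projection onto $V'=\{\sqrt\mu\,v/\bar\mu:v\in V\}$, and let $Q=I-P$. By (1),
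$$\sqrt\mu\,(p-\mathbb Ep)\in V',\qquad \sqrt\mu\,(q-\mathbb Eq)\perp V'. \tag{7}$$
The next estimate controls both the variance and the bias.

**Lemma 6.** *The covariance matrix $\Gamma$ of $\sqrt\mu\,(p+q)$ satisfies $\|\Gamma-I\|\le C/\gamma$.*

*Proof.* Fix a unit vector $a$ and let $f=\langle a,\sqrt\mu(p+q)\rangle$. Since $m=\mu pq$,
$$\nabla f=\sqrt{\mu/m}\,\big(F^T(sa)+G^T(a/s)\big).$$
Lemmas 3 and 5 give $\nabla f=\kappa\xi+w$, where
$$\kappa=h\sqrt{\mu/m},\qquad \xi=\Pi(sa)+(I-\Pi)(a/s),\qquad\mathbb E\|w\|^2\le C/\gamma^2.$$
Each $\kappa_j$ is bounded by a constant. By Lemma 5, both $\mathbb E(\kappa_j-1)$ and $\mathbb E(\kappa_j-1)^2$ are $O(1/\gamma)$, and
$$\mathbb E\|\xi-a\|^2\le\mathbb E\|sa-a\|^2+\mathbb E\|a/s-a\|^2=O(1/\gamma).$$

The range of $\Pi$ is $s^{-1}V'$ and its kernel is $sV'^\perp$. With $a_1=Pa$ and $a_2=Qa$, Pythagoras' theorem therefore gives
$$\|\Pi(sa)\|^2=\|sa_1\|^2-\|(I-\Pi)((s-s^{-1})a_1)\|^2,$$
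$$\|(I-\Pi)(a/s)\|^2=\|a_2/s\|^2-\|\Pi((s-s^{-1})a_2)\|^2.$$
The vectors $a_1,a_2$ are deterministic, so Lemma 5 yields $\mathbb E\|\xi\|^2=1+O(1/\gamma)$. Consequently
$$2\,\mathbb E\langle\xi-a,a\rangle=\mathbb E\|\xi\|^2-1-\mathbb E\|\xi-a\|^2=O(1/\gamma).$$

Now $\nabla f-a=\kappa(\xi-a)+(\kappa-\mathbf 1)a+w$, so $\mathbb E\|\nabla f-a\|^2=O(1/\gamma)$. Also
$$\langle\nabla f-a,a\rangle=\langle\xi-a,a\rangle+\langle\xi-a,(\kappa-\mathbf 1)a\rangle+\sum_j(\kappa_j-1)a_j^2+\langle w,a\rangle.$$
Each term has mean $O(1/\gamma)$, using Cauchy–Schwarz for the second and fourth. Hence both $\mathbb E\|\nabla f\|^2$ and $\|\mathbb E\nabla f\|^2$ equal $1+O(1/\gamma)$. By (6), so does $\mathrm{Var}f=a^T\Gamma a$. ∎

**Lemma 7.** *The following statements hold.*

*(i) $\mathrm{Cov}(\tilde\mu)\preceq(1+C/\gamma)\,\mathrm{diag}(\bar\mu^2/\mu)$.*

*(ii) The vector $\beta=\bar\mu\bar r-\mu$ satisfies $\|\beta\|^2\le Cd/\gamma^2$, and $\Phi(\bar u)\le Cd/\gamma^3$. If $d\le\gamma^3$, then $\|\bar u\|_\infty\le1/2$.*

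*(iii) The sum $\Lambda=\sum_{i:\,\tilde u_i>1}\tilde\mu_i$ satisfies $\mathbb E\Lambda\le C\eta d$.*

*Proof.* (i) By (7), $\mathrm{Cov}(\sqrt\mu\,p)=P\Gamma P\preceq(1+C/\gamma)I$. Rescaling gives the claim.

(ii) Using $\mathbb Ep_i=\mathbb Ep_iq_i=1$, then (7) and $PQ=0$, we obtain
$$\beta_i=\mu_i(\mathbb Eq_i-1)=-\mu_i\mathrm{Cov}(p_i,q_i)=-\big(P(\Gamma-I)Q\big)_{ii}.$$
This matrix has rank at most $d$ and norm at most $C/\gamma$. Its squared Frobenius norm, and hence $\|\beta\|^2$, is at most $Cd/\gamma^2$.

The pair $(\bar\mu,\bar r)$ solves (1) for $\mu+\beta$, so $\bar\mu$ is the fit of $\mu+\beta$. By (3),
$$\Phi(\bar u)\le2\sum\beta_i\tau(\bar u_i)\le2\|\beta\|\sqrt{3\Phi(\bar u)/\gamma},$$
which gives the bound on $\Phi(\bar u)$. If $d\le\gamma^3$, then $\phi(\bar u_i)\le C/\gamma$ for all $i$, so $|\bar u_i|\le1/2$.

(iii) For a unit vector $a$, let $f=\langle a,\sqrt\mu(p-\mathbf 1)\rangle$. Lemma 3 gives $\|\nabla f\|\le C\|sa\|$, so $\mathbb E\|\nabla f\|^4\le C$ by Lemma 5. Applying (6) to $f^2$, and using $\mu_j\ge1$,
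$$\mathbb Ef^4\le(\mathbb Ef^2)^2+8\,\mathbb E\big[f^2\|\nabla f\|^2\big]+2\,\mathbb E\|\nabla f\|^4\le C+C\sqrt{\mathbb Ef^4}.$$
Thus $\mathbb Ef^4\le C$. Taking $a$ proportional to $Pe_i$ gives $\mu_i^2\,\mathbb E(p_i-1)^4\le CP_{ii}^2$.

If $\bar u_i\le1/2$, then $\tilde u_i>1$ implies $p_i>4/3$ and $\tilde\mu_i\le C\mu_i(p_i-1)^2$. By Cauchy–Schwarz and Lemma 5, these indices contribute at most $Ce^{-c\sqrt\gamma}\sum_iP_{ii}\le C\epsilon d$ to $\mathbb E\Lambda$. Indices with $\bar u_i>1/2$ exist only when $d>\gamma^3$. Each contributes at most $\bar\mu_i\le C\mu_i\phi(\bar u_i)$, for a total of at most $Cd/\gamma^3$. ∎

## C Removing the Modification

The sample size is unrestricted, so we cannot take a union bound over the modified counts. We use instead that their influence is bounded by leverages, which sum to at most $d$.

**Lemma 8.** *For every matrix $A$ with $n$ columns,*
$$\mathbb E\|A(\hat\mu-\tilde\mu)\|^2\le C\epsilon\eta d\,R(A)+C\eta^{2/3}d^2\|A\|^2.$$

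*Proof.* Put $\Delta=\hat\mu-\tilde\mu$, $\delta=\Delta/\tilde\mu$ and $T=\sum(y_i-y_i^\circ)\tau(\delta_i)$.

*Bounding $\mathbb ET$.* Fix $i$ and condition on the other counts. The $i$th term vanishes unless $y_i\le\mu_i/2$. On that event $\tilde\mu_i$ equals a constant $a>0$, while $y_i-y_i^\circ$ is centered and bounded by $\mu_i$. So the term has conditional mean at most $\mu_ie^{-\mu_i/8}\omega_i$, where $\omega_i$ is the oscillation of $\tau(\delta_i)=(\hat\mu_i-a)/(\hat\mu_i+a)$ over the event.

The function $x\mapsto(x-a)/(x+a)$ varies by at most $2t$ on any interval $[(1-t)_+x_0,x_0]$. Lemma 2 therefore gives $\omega_i\le64\mu_i\Pi_{ii}(y)$ for each value $y_i\in(\mu_i/2,2\mu_i]$. These values have total probability at least $1/2$. Averaging over them and summing over $i$,
$$\mathbb ET\le128\sum_i\mu_i^2e^{-\mu_i/8}\,\mathbb E\,\Pi_{ii}(y)\le C\epsilon^2d.$$

*Comparing the fits.* By (2), both $\sum m_i\delta_i$ and $\sum\tilde\mu_i\delta_i$ are at most $2\sum y_i\tau(\delta_i)$. Average these inequalities with weights $1-\epsilon$ and $\epsilon$. Since $y^\circ=(1-\epsilon)m+\epsilon\mu\ge\mu/3$, we get
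$$\tfrac13\Phi(\delta)+\epsilon\sum\mu_i\tilde u_i\delta_i\le2T.$$
Let $K=\{i:\tilde u_i>1\}$. For $i\notin K$ we have $\epsilon|\tilde u_i\delta_i|\le\phi(\delta_i)/6+C\epsilon^2\phi(\tilde u_i)$. This follows from Young's inequality if $|\delta_i|\le1$, and from $|\tilde u_i|\le1$ otherwise. For $i\in K$, the bounds $\delta_i\ge|\delta_i|-2$ and $\tilde\mu_i/2\le\mu_i\tilde u_i\le\tilde\mu_i$ give $\mu_i\tilde u_i\delta_i\ge|\Delta_i|/2-2\tilde\mu_i$. Therefore
$$\tfrac16\Phi(\delta)+\tfrac\epsilon2\sum_{i\in K}|\Delta_i|\le2T+C\epsilon^2\Phi(\tilde u)+2\epsilon\Lambda.$$
Taking expectations and using Lemmas 4 and 7,
$$\mathbb E\Phi(\delta)\le C\epsilon\eta d,\qquad \mathbb E\sum_{i\in K}|\Delta_i|\le C\eta d.$$

*Passing to the square loss.* Let $J=\{i\notin K:\delta_i\le1\}$ and $Y=\sum_{i\notin J}|\Delta_i|$. Then $\sum_J\Delta_i^2/\mu_i\le12\Phi(\delta)$. Also $Y\le\sum_K|\Delta_i|+6\Phi(\delta)$, so $\mathbb EY\le C\eta d$.

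Every $i\notin J$ has $\max(|\hat u_i|,|\tilde u_i|)\ge1/3$. Hence $Y\le C(\Phi(\hat u)+\Phi(\tilde u))$, and $\mathbb EY^4\le Cd^4$ by Lemma 4. Hölder's inequality gives
$$\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}\le C\eta^{2/3}d^2.$$
The lemma now follows from (4). ∎

## D Proofs for Competitiveness

Let $H$ be the orthogonal projection onto $V$, and let $W=X\mathcal I^{-1}X^T\mathrm{diag}(\mu)^{-1}$. Both matrices fix $V$ pointwise, and $R(H)=R_{\rm ls}$, $R(W)=R_{\rm cr}$. Since $H\,\mathrm{diag}(\mu)W^T=X\mathcal I^{-1}X^T$, we also have $R(W-H)=R_{\rm ls}-R_{\rm cr}$. Thus
$$\|W\|^2\le2+2(R_{\rm ls}-R_{\rm cr})/\gamma. \tag{8}$$
For every $\gamma>0$, Lemma 4 and (5) give
$$\mathbb E\|A(\hat\mu-\mu)\|^2\le Cd\,R(A)+Cd^2\|A\|^2. \tag{9}$$
For $\gamma\ge\gamma_0$, Lemma 7(i) and the inequality $(1+t)^2\le1+1/\gamma+(1+\gamma)t^2$ give
$$\mathbb E\|A(\tilde\mu-\mu)\|^2\le(1+C/\gamma)R(A)+\|A(\mu\bar u)\|^2+C\gamma\|A\|^2\sum\mu_i\bar u_i^2. \tag{10}$$

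*Proof of Theorem 2.* We claim that if $d\le\gamma^3$ and $AW=A$, then
$$\mathbb E\|A(\hat\mu-\mu)\|^2\le(1+C/\gamma)R(A)+C\|A\|^2d/\gamma^2. \tag{11}$$
If $\gamma<\gamma_0$, then $d$ is bounded and $\gamma\ge1$, so this follows from (9).

Suppose $\gamma\ge\gamma_0$. Lemma 7(ii) gives $\|\bar u\|_\infty\le1/2$ and $\sum\mu_i\bar u_i^2\le Cd/\gamma^3$. Since $\bar r-\mathbf 1\perp V$, the matrix $W$ annihilates
$$\mu(\bar r-\mathbf 1)=\frac{\beta-\mu\bar u}{\mathbf 1+\bar u},$$
and so does $A$. Adding this vector to $\mu\bar u$ gives
$$\|A(\mu\bar u)\|=\Big\|A\Big(\frac{\beta+\mu\bar u^2}{\mathbf 1+\bar u}\Big)\Big\|\le C\|A\|\frac{\sqrt d}\gamma.$$
So (10) proves (11) with $\tilde\mu$ in place of $\hat\mu$. By Lemma 8, $\mathbb E\|A(\hat\mu-\tilde\mu)\|^2\le CR(A)/\gamma^3$. The inequality $\|a+b\|^2\le(1+1/\gamma)\|a\|^2+(1+\gamma)\|b\|^2$ completes the proof of (11).

For (a), take $A=b^T\mathcal I^{-1}X^T\mathrm{diag}(\mu)^{-1}$ with $b\in\mathbb R^d$. Then $A(\hat\mu-\mu)=b^T(\hat\theta_{\rm mle}-\theta^*)$ and $\gamma\|A\|^2\le R(A)=b^T\mathcal I^{-1}b$. For (b), take $A=W$ and use (8) together with $d\le R_{\rm cr}/\gamma$. ∎

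*Proof of the upper bounds in Theorem 1.* If $d\le\gamma^3$, Theorem 2(b) gives $R_{\rm mle}\le CR_{\rm ls}$. Once $Cd/\gamma^3\le1$, it gives $R_{\rm mle}\le(1+C/\gamma)R_{\rm ls}$.

In the remaining cases take $A=H$, and recall that $R_{\rm ls}\ge d\gamma$. If $\gamma<\gamma_0$, then (9) gives $R_{\rm mle}\le C(d/\gamma)R_{\rm ls}$, as required. If $\gamma\ge\gamma_0$ and $d>\gamma^3$, then (5) and Lemma 7(ii) give
$$\gamma\sum\mu_i\bar u_i^2\le\|\mu\bar u\|^2\le\frac{Cd}{\gamma^3}R_{\rm ls}+\frac{Cd^2}{\gamma^6}\le\frac{Cd}{\gamma^3}R_{\rm ls}.$$
By (10) and Lemma 8,
$$R_{\rm mle}\le\frac{Cd}{\gamma^3}R_{\rm ls}+\frac{Cd^2}{\gamma^2}\le\frac{Cd}{\gamma^3}R_{\rm ls}.\qquad∎$$

## E Proofs for the Lower Bounds

We begin with a single straight-line regression. Let $x=(5,-4,-1)$ and $v=(1,2,-3)/\sqrt{14}$, so that $V_0=\mathrm{span}(\mathbf 1,x)=v^\perp$. For $t\in\mathbb R^3$ with $\|t\|\le1/2$, let $\nu(z;t)$ maximize $L_z(\nu)-t^T\nu$ over $V_0\cap\mathbb R_+^3$.

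**Lemma 9.** *Let $y$ consist of three independent $\mathrm{Poisson}(g)$ counts, with $g\ge1$. Each entry of $\nu=\nu(y;t)$ has variance $O(g)$, and*
$$\mathbb E\,\mathbf 1^T\nu=3g+O(g^{-3/2}+g\|t\|),\qquad\mathbb E\,x^T\nu=\frac{405}{2401\,g}+O(g^{-3/2}+g\|t\|).$$

*Proof.* Optimality under rescaling of $\nu$ gives $\sum(1+t_i)\nu_i=\sum y_i$. Hence the event $y/g\notin[1/2,2]^3$ contributes $O(e^{-cg})$ to the moments in question. For positive $z$, the map $\nu(z;t)$ is smooth and homogeneous of degree one in $z$. Outside the exceptional event this gives
$$\|\nu(y;t)-\nu(g\mathbf 1;t)\|\le C\|y-g\mathbf 1\|,\qquad\|\nu(y;t)-\nu(y;0)\|\le Cg\|t\|.$$
It remains to compute the mean of $f(y)=x^T\nu(y;0)$.

*A differential identity.* Differentiating (1) at $z>0$ gives $\sqrt{z_iz_j}\,\partial_j\log\nu_i=\Pi_{ij}$ and $\sqrt{z_iz_j}\,\partial_j\log r_i=(I-\Pi)_{ij}$, where $\Pi=\Pi(z)$. Since $\Pi(I-\Pi)=0$, we have $\sum_jz_j\,\partial_j\nu_i\,\partial_jr_i=0$. Applying $\mathcal L=\sum_jz_j\partial_j^2$ to $\nu r=z$ therefore gives
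$$\sqrt z\,(\mathcal L\nu)/\nu+\sqrt z\,(\mathcal Lr)/r=0.$$
The two summands are orthogonal, so both vanish and $\mathcal Lf=0$.

At $z=\mathbf 1$ this gives $\sum_jf_{jj}=0$ and, after two more differentiations, $\sum_{j,l}f_{jjll}=-2\sum_jf_{jjj}$. Also $f(\mathbf 1)=0$. A fourth-order Taylor expansion of $f(y)=gf(y/g)$ at $\mathbf 1$ now yields
$$\mathbb Ef(y)=\frac1g\Big(\frac16\sum_jf_{jjj}+\frac18\sum_{j,l}f_{jjll}\Big)+O(g^{-3/2})=-\frac1{12g}\sum_jf_{jjj}+O(g^{-3/2}).$$

*The third derivatives.* Let $Q_0=vv^T$, $P_0=I-Q_0$ and $S=P_0\circ Q_0$. For $z=\mathbf 1+\lambda e_j$, let $u_k\in V_0$ and $w_k\perp V_0$ be the coefficients of $\lambda^k$ in $\nu$ and $r$. Matching coefficients in $\nu r=z$ gives
$$u_1=P_0e_j,\quad w_1=Q_0e_j,\quad u_2=-P_0Se_j,\quad w_2=-Q_0Se_j,\quad u_3=-P_0(u_1w_2+u_2w_1).$$
Since $f_{jjj}=6x^Tu_3$, summing over $j$ gives $\sum_jf_{jjj}=12\sum_ix_i(P_0SQ_0)_{ii}$. With $\sigma_3=\sum v_i^3=-18/14^{3/2}$ and $\sigma_4=\sum v_i^4=1/2$,
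$$(P_0SQ_0)_{ii}=v_i^4-\sigma_3v_i^3-(\sigma_4-\sigma_3^2)v_i^2.$$
These three numbers are $(-150,240,-90)/9604$. Their inner product with $x$ is $-405/2401$, as required. ∎

*Proof of Theorem 3.* Let $k=\lfloor d/2\rfloor$. We construct designs of dimension $2k$. If $d$ is odd, append one count of mean $\gamma$ with its own parameter.

*Part (a).* Take $k$ separate blocks with means $(\theta_1,\theta_2,\frac{\theta_1+\theta_2}2,\frac{\theta_1+\theta_2}2)$ and true values $\theta_1=\theta_2=\gamma$. Then $R_{\rm ls}=d\gamma$. In one block put $N=y_1+y_2$ and $N'=y_3+y_4$. The MLE satisfies
$$\hat\theta_1+\hat\theta_2=\frac{N+N'}2,\qquad \hat\theta_1-\hat\theta_2=\frac{N+N'}{2N}(y_1-y_2)\quad\text{if }N\ge1.$$
The squared error of the block is $(\hat\theta_1+\hat\theta_2-2\gamma)^2+(\hat\theta_1-\hat\theta_2)^2/2$. We have $\mathbb E[(y_1-y_2)^2\mid N]=N$. Cauchy–Schwarz gives $\mathbb E[N^{-1};N\ge1]\ge(1-e^{-2\gamma})^2/(2\gamma)$. So for large $\gamma$ the risk of the block is at least
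$$\gamma+\frac18\,\mathbb E\Big[\frac{(N+N')^2}N;\,N\ge1\Big]\ge\gamma+(1-e^{-2\gamma})^2\Big(\gamma+\frac18\Big)\ge2\gamma+\frac19.$$
Summing over the blocks proves (a).

*Adding an aggregate count.* Take $k$ blocks with mean vectors $\nu^j\in V_0$, true values $g\mathbf 1$, and counts $y^j$. Add an independent count $y_0$ whose mean is modeled as $\sum_j\ell^T\nu^j$, for a fixed $\ell\in\mathbb R^3$.

Let $r_0$ be the entry of $r$ in (1) for this count, and put $\lambda=1-r_0\le1$. By (1), each fitted block maximizes $L_{y^j}(\nu)-\lambda\ell^T\nu$ over $V_0\cap\mathbb R^3_+$. Adding the optimality inequalities for two different values of $\lambda$ shows that $\ell^T\nu$ at a maximizer is nonincreasing in $\lambda$. Thus, for any fixed $\lambda_0$ with $\|\lambda_0\ell\|\le1/2$,
$$\lambda<\lambda_0\quad\Longrightarrow\quad\hat\mu_0\ge Z:=\sum_{j=1}^k\ell^T\nu(y^j;\lambda_0\ell). \tag{12}$$
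The summands of $Z$ are independent, and (12) holds for every maximizer of the likelihood.

*Part (b).* Take $g=\gamma$, $\ell=e_1$ and $\lambda_0=c_1/\gamma^2$. Then $n\le2d$, $\mu_0=k\gamma$, and
$$R_{\rm ls}=\sum_iH_{ii}\mu_i\le d\gamma+k\gamma\le2d\gamma.$$
On $V_0$ we have $\nu_1=\mathbf 1^T\nu/3+5x^T\nu/42$. For a small enough constant $c_1$ and large $\gamma$, Lemma 9 gives $\mathbb EZ\ge\mu_0+c_1k/\gamma$.

If $\lambda\ge\lambda_0$, then $y_0=r_0\hat\mu_0\le(1-\lambda_0)\hat\mu_0$. Together with (12), this shows that always
$$\hat\mu_0\ge\min\{Z,\,(1+\lambda_0)y_0\}.$$
Both variables in the minimum have mean at least $\mu_0+c_1k/\gamma$ and variance $O(k\gamma)$. By Chebyshev's inequality, $\hat\mu_0-\mu_0\ge c_1k/(2\gamma)$ with probability at least $1-C\gamma^3/k$. This proves (b).

*Part (c).* Fix a large absolute constant $g$ and suppose $\gamma\le g^{-3}$. Take
$$\ell=g^{-3}x+\frac\gamma{3kg}\mathbf 1,\qquad\lambda_0=2.$$
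Then $\mu_0=\gamma$, $\|\lambda_0\ell\|=O(g^{-3})$, and the hypothesis of (12) always holds. Since $\mathbf 1^T\nu\ge0$, Lemma 9 gives $\mathbb E\hat\mu_0\ge c_2k$ for an absolute constant $c_2>0$. If also $\gamma\le c_2/2$, then $\mathbb E(\hat\mu_0-\mu_0)^2\ge c_2^2k^2/4$.

Finally, replace each block row of the design by $M=\lfloor g/\gamma\rfloor$ copies of that row divided by $M$. All true means now lie in $[\gamma,2\gamma]$, so $R_{\rm ls}\le2d\gamma$. Up to a factor free of $\theta$, the likelihood is the original one evaluated at the sums of the copied counts. These sums have the original distribution, so the bound on $\hat\mu_0$ is unchanged. ∎

*Proof of the lower bounds in Theorem 1.* The design $X=I$ shows that $\rho\ge1$. For large $\gamma$, Theorem 3(b) gives $\rho\ge cd/\gamma^3$ when $d/\gamma^3$ exceeds a large constant, and $\rho\ge1$ covers the other values of $d$. For small $\gamma$, Theorem 3(c) gives $\rho\ge cd/\gamma$. The values of $\gamma$ between two constants are covered because $\rho$ is nonincreasing in $\gamma$. Theorem 3(a) gives $\rho-1\ge c/\gamma$ for $\gamma\ge C_0d^{1/3}$. ∎

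## F Limitations

Our results concern a correctly specified likelihood, maximized over all parameters that give nonnegative means. They do not cover penalties or further constraints on the MLE. The lower bounds remain valid if least squares is restricted to a closed convex set containing $\theta^*$, since projection only reduces its error. The upper bounds compare with ordinary least squares.

The threshold $d^{1/3}$ is a worst case over designs, and particular designs may need much smaller counts. We have not determined the sharp constant in the threshold.
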